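# Learning rates of sequential variational kernel classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what the one-pass variational kernel classifier of Jaakkola and Haussler learns from independent examples, and how fast. Under a mild condition on the kernel it is consistent for every distribution. It slows down, however, as the labels become more predictable. For a correct model with an infinitely smooth universal kernel and largest absolute log-odds $B$, the excess log-loss after $T$ examples is almost surely $T^{-2B/\sinh B+o(1)}$ whenever $\sinh B>2B$. On separable data the rate is only logarithmic.

## 1 Introduction

Gaussian process classifiers become tractable when each logistic likelihood is replaced by the Gaussian lower bound of Jaakkola and Jordan [8]. This introduces one variational parameter per example, and these parameters can be optimized jointly [6]. Jaakkola and Haussler [7] proposed instead to set each parameter once, when its example arrives, and derived a closed recursion for the resulting mean and kernel. Parameters chosen early, from poor estimates, are never revised. We ask whether the classifier recovers from these choices, and what they cost. We know of no earlier convergence result for the kernel recursion.

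We first describe the recursion as the minimization of an accumulated quadratic bound. We then prove consistency with no assumption on the labels, at a rate that is sharp up to iterated logarithms. Next we find the exact learning exponent for smooth kernels, and use it to measure the loss relative to joint optimization. Proofs are in the appendices.

## 2 Sequential classification

Let $(X_t,S_t)$, $t\ge1$, be independent copies of an example $X$ with label $S=\pm1$. Let $K$ be a measurable kernel with $K(x,x)\le\kappa^2$ and separable reproducing kernel Hilbert space $H$. We write $\phi_x=K(x,\cdot)$ and $\phi_t=\phi_{X_t}$. The norm of $H$ is $\|\cdot\|$, while $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to the distribution of $X$.¹ Put
$$\sigma(z)=\frac1{1+e^{-z}},\quad \ell=-\log\sigma,\quad \psi(z)=\log\Big(2\cosh\frac z2\Big),\quad \omega(z)=\frac{\tanh(z/2)}{2z}.$$
Thus $\ell(Sz)=\psi(z)-Sz/2$, $\ \psi'(z)=z\omega(z)=\sigma(z)-\frac12$, and $0<\omega\le\omega(0)=\frac14$.

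**Definition 1** ([7], Section 3.2) *The sequential kernel classifier starts from $M_0=0$ and $K_0=K$. At time $t$ it sets $z_t=M_{t-1}(X_t)$, $k_t=K_{t-1}(X_t,X_t)$ and*
$$K_t(x,x')=K_{t-1}(x,x')-\frac{\omega_t}{1+\omega_tk_t}K_{t-1}(x,X_t)K_{t-1}(X_t,x'),\tag{1}$$
$$M_t(x)=M_{t-1}(x)+\frac{S_t/2-\omega_tz_t}{1+\omega_tk_t}K_{t-1}(X_t,x),\tag{2}$$
*where $\omega_t=\omega(\xi_t)$ and the variational parameter $\xi_t\ge0$ solves*
$$\xi_t^2=K_t(X_t,X_t)+M_t(X_t)^2.\tag{3}$$

We assess $M_T$ by its risk $R(M_T)$, where $R(u)=E\,\ell(Su(X))$.²

¹ By separability we may discard a null set of examples, after which $\|u\|_\infty=\sup_x|u(x)|$ for all $u\in H$.

² Averaging $\sigma$ over the approximate posterior changes the log-loss at $x$ by at most $K_T(x,x)/2$. By the variance estimates in Appendices B and D, this affects neither theorem.

### 2.1 The accumulated bound

The variational transformation [8] is the inequality
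$$\ell(S_tz)\le\bar\ell_t(z)=\psi(\xi_t)+\tfrac12\omega_t(z^2-\xi_t^2)-S_tz/2,\tag{4}$$
with equality at $z=\pm\xi_t$. By the rank-one inversion formula,
$$A_t=I+\sum_{s\le t}\omega_s\,\phi_s\otimes\phi_s,\qquad K_t(x,x')=\langle\phi_x,A_t^{-1}\phi_{x'}\rangle,\qquad A_tM_t=\tfrac12\sum_{s\le t}S_s\phi_s .\tag{5}$$
Hence $M_t$ minimizes
$$g_t(u)=\tfrac12\|u\|^2+\sum_{s\le t}\bar\ell_s(u(X_s))=G_t+V_t(u),\tag{6}$$
where $G_t=\min g_t$ and $V_t(u)=\frac12\langle u-M_t,A_t(u-M_t)\rangle$.

Any choice of $\xi=(\xi_1,\dots,\xi_T)$ gives, by Gaussian integration, a lower bound
$$Z_T(\xi)=e^{-G_T}(\det A_T)^{-1/2}\tag{7}$$
on the marginal likelihood $Z_T$ of the labels. Taking $\xi_t=|u(X_t)|$ recovers a known benchmark for exact Bayesian prediction [18]:
$$-\log Z_T\le-\log\sup_\xi Z_T(\xi)\le\sum_{t\le T}\ell(S_tu(X_t))+\tfrac12\|u\|^2+\tfrac12\Gamma_T,\tag{8}$$
where $\Gamma_T=\log\det(I+\frac14\sum_{t\le T}\phi_t\otimes\phi_t)$. The next lemma removes the implicit equation (3) from the analysis.

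**Lemma 1** *Eq. (3) has a unique solution. For every data sequence and every $u\in H$, with $a=u(X_t)$ and constants depending only on $\kappa$,*
$$\omega_t=\omega(z_t)+O\big(k_t\,\omega(z_t)^2\big),\tag{9}$$
$$G_t-G_{t-1}=\ell(S_tz_t)+O(k_t),\tag{10}$$
$$V_t(u)-V_{t-1}(u)=\big(\tfrac12S_t-\psi'(z_t)\big)(z_t-a)+\tfrac12\omega(z_t)(z_t-a)^2+O\big(k_t(1+a^2)\big).\tag{11}$$

The proof is in Appendix A.

## 3 Consistency

The bound (4) has a latent variable interpretation [5, 17], which makes Definition 1 a relative of online EM with step size $1/t$. The theory of online EM in [3] is finite dimensional and assumes that the iterates are stable. Mairal's analysis of stochastic majorization [12] is also finite dimensional. It gives an $O(1/\log T)$ bound for averaged iterates at this step size, but requires each surrogate to be strongly convex. Here the surrogates have rank one, their curvature is not bounded below, and $M_t$ need not stay bounded.

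Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $\Lambda=E\,\phi_X\otimes\phi_X$. Their sum is always finite. We assume slightly more:
$$\sum_j\nu_j^\alpha<\infty\quad\text{for some }0<\alpha<1.\tag{12}$$
This holds for every distribution on a bounded subset of $\mathbb R^d$ when the kernel is Hölder continuous.³

**Theorem 1** *Assume (12). With probability one:*

*(a) There is a finite random constant $C$ such that, for all $T\ge16$ and all $u\in H$,*
$$R(M_T)\le R(u)+C\,\frac{1+\|u\|^2\log\log T}{\log T}.\tag{13}$$

*(b) $\sum_{t\ge1}R(M_t)/t=\infty$.*

The proof is in Appendices B and C. Part (a) gives $R(M_T)\to\inf_HR$. If $H$ is dense in $L^2$, as for the Gaussian kernel, this is the least possible risk. The error probability of $\operatorname{sign}M_T$ then converges to the Bayes error [1].

Part (b) shows that the logarithmic rate is real. Suppose the classes are separated, with $Su_0(X)\ge1$ for some $u_0\in H$. Taking $u=u_0\log\log T$ in (a), and using (b), gives
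$$R(M_T)=O\Big(\frac{(\log\log T)^3}{\log T}\Big),\qquad R(M_T)\ge\frac1{\log T\,(\log\log T)^2}\ \text{ infinitely often.}$$
On the same data, Eq. (8) with $u=u_0\log T$ bounds the expected average loss of exact Bayesian prediction by $O(T^{\alpha-1})$.

³ If $\|\phi_x-\phi_y\|\le C|x-y|^a$, projecting on the features of an $m$-point net gives $\sum_{j>m}\nu_j=O(m^{-2a/d})$. Hence $\nu_j=O(j^{-1-2a/d})$.

## 4 The learning exponent

We now suppose that the model is correct: $P(S=1\mid X)=\sigma(f(X))$ with $f\in H$. Let $B=\|f\|_\infty$. We say that the kernel has *order* $\theta>0$ if
$$\|u\|_\infty\le C\|u\|_2^{1-\theta}\|u\|^\theta\quad\text{for all }u\in H.\tag{14}$$
Suppose $X$ lies in a cube in $\mathbb R^d$ and has a density bounded below. If $H$ embeds in the Sobolev space of smoothness $s>d/2$, the Gagliardo–Nirenberg inequality gives (14) with $\theta=d/2s$. The Gaussian kernel therefore has every positive order. So does any kernel of finite rank, under any distribution.

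The rate is governed by the ratio of the curvature of the loss to the curvature of its bound:
$$\gamma=\inf_{u\in H,\ \|u\|_2>0}\ \frac{E\,\sigma'(f(X))\,u(X)^2}{E\,\omega(f(X))\,u(X)^2}.\tag{15}$$
Since $\sigma'(z)/\omega(z)=z/\sinh z$, we have $\gamma\ge B/\sinh B$, with equality if $H$ is dense in $L^2$.

**Theorem 2** *For each $B$ there is $\theta_0(B)>0$ with the following property. If the model is correct and the kernel has order $\theta\le\theta_0(B)$, then almost surely $\sup_xK_T(x,x)=O(T^{\theta-1})$ and*
$$R(M_T)-R(f)\le T^{-\min(2\gamma,\,1-\theta)+o(1)}.\tag{16}$$
*If $2\gamma<1-\theta$, then almost surely*
$$R(M_T)-R(f)=T^{-2\gamma+o(1)}.\tag{17}$$
*Both statements also hold for $\|M_T-f\|_2^2$.*

The proof is in Appendices D and E. For the Gaussian kernel on a cube, the transition occurs at $\sinh B=2B$. This corresponds to $B\approx2.177$, or a largest label probability of about $0.898$. Below it the excess risk is at most $T^{-1+o(1)}$. Largest probabilities of $0.95$, $0.99$ and $0.999$ give exponents of about $0.62$, $0.19$ and $0.028$. In this regime the squared error exceeds the reported posterior variance by a power of $T$.

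A threshold at one half is classical in finite dimensional stochastic approximation [4], and it limits the step size $1/t$ in online EM [3]. In the kernel setting we must also bring the iterates uniformly close to $f$, and (15) generally has no minimizer and no spectral gap. The lower bound must further exclude a chance cancellation of the slow component.

Luts, Broderick and Wand [11] observed that online logistic fits based on (4) can disagree with batch fits unless the warm-up is long. Theorem 2 identifies a mechanism for such behavior. Recent fast rates for online Bayesian methods concern other updates, such as a finite dimensional Hessian update with a warm start [10] and sparse Gaussian process regression [13].

### 4.1 The cost of avoiding joint optimization

**Corollary 1** *Under the conditions of (17), let $\xi^{\rm seq}$ be the parameters chosen by Definition 1. Almost surely,*
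$$\log\frac{Z_T}{\sup_\xi Z_T(\xi)}\le T^{\theta+o(1)},\qquad\text{whereas}\qquad\log\frac{Z_T}{Z_T(\xi^{\rm seq})}=T^{1-2\gamma+o(1)}.$$

The family of bounds is therefore accurate, and the larger gap comes from choosing its parameters sequentially. The proof is in Appendix F.

## 5 Discussion

The sequential classifier does recover from its early variational parameters. The recovery is slow when labels are nearly certain, because the bound then has far more curvature than the loss, and old estimates are retained with too much confidence. With a universal kernel, any region of nearly certain labels with positive probability limits the exponent. Our results are asymptotic, and the constant $\theta_0(B)$ from the proof is small. Rough kernels are covered by Theorem 1, but their exact exponent remains open.

## A Proof of Lemma 1

Write $z,k,S$ for $z_t,k_t,S_t$, and let $z^+=M_t(X_t)$. Eq. (3) is equivalent to
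$$(\xi+k\xi\omega(\xi))^2-k(1+k\omega(\xi))=(z+Sk/2)^2.$$
The left side increases strictly from a nonpositive value to infinity, so there is exactly one solution. From (5),
$$A_{t-1}(M_t-M_{t-1})=(S/2-\omega_tz^+)\phi_t.\tag{18}$$
Since $|z^+|\le\xi_t$, we have $|\omega_tz^+|\le\frac12$, and hence $|z^+-z|\le k$. Also $0\le\xi_t^2-(z^+)^2\le k$.

The function
$$1/\omega(\xi)=2\xi\coth(\xi/2)=4+\sum_{j\ge1}\frac{8\xi^2}{\xi^2+4\pi^2j^2}$$
is $2$-Lipschitz in $\xi$ and $\frac13$-Lipschitz in $\xi^2$. Thus $|1/\omega_t-1/\omega(z)|\le3k$. This gives $\omega_t\le(1+3\kappa^2/4)\,\omega(z)$, and then (9).

Minimizing the quadratic $g_{t-1}(u)+\bar\ell_t(u(X_t))$ gives
$$G_t-G_{t-1}=\bar\ell_t(z)-\frac{k(\omega_tz-S/2)^2}{2(1+\omega_tk)}=\bar\ell_t(z)+O(k).$$
The gap in (4) vanishes with its derivative at $\pm\xi_t$, and its second derivative is at most $\frac14$. At $z$ it is therefore at most $(k+\sqrt k)^2/8$, which proves (10). Finally, by (6),
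$$V_t(u)-V_{t-1}(u)=\bar\ell_t(a)-\bar\ell_t(z)+O(k)=\tfrac12\omega_t(a^2-z^2)+\tfrac12S(z-a)+O(k).$$
Replacing $\omega_t$ by $\omega(z)$, using (9) and $|z\omega(z)|\le\frac12$, gives (11). □

## B Preliminary estimates

Let $E_t$ denote expectation given the first $t$ examples. Since $\|M_t\|\le\kappa t/2$, all the expectations below exist. Constants in almost sure statements may be random. We use four standard facts.

* **(F1)** [16] If $Y_t,b_t\ge0$ are adapted, $E_tY_{t+1}\le Y_t+b_t$, and $\sum b_t<\infty$ almost surely, then $Y_t$ converges almost surely.
* **(F2)** Martingale differences with conditional variances at most $t^{2a-1+o(1)}$, where $a>0$, have partial sums of size at most $t^{a+o(1)}$ almost surely. This follows from martingale convergence and Kronecker's lemma.
* **(F3)** [15] A sum of $t$ independent centered Hilbert space vectors of norm at most $b$ has norm above $b\sqrt{2tx}$ with probability at most $2e^{-x}$.
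* **(F4)** [2] Consider a separable class of functions bounded by $b$, with second moments at most $v$. The largest deviation $W$ of their sample means from their expectations satisfies $W\le C(EW+\sqrt{vx/t}+bx/t)$ with probability at least $1-e^{-x}$.

**Lemma 2** *Assume (12) and put $c=(1-\alpha)/10$. Almost surely:*

*(i) $\|M_t\|^2\le t^{1+o(1)}$, $\ \|M_t\|_2^2\le t^{1/2+o(1)}$, and $\sum_{s\le t}k_s=O(t^{1-c})$.*

*(ii) The means of $\ell(Su(X))$ and $Su(X)$ over the first $t$ examples are within $O(t^{-c})$ of their expectations. This holds uniformly over $u=aM_t+h$, with $0\le a\le2$ and $h$ in any fixed bounded subset of $H$.*

**Proof:** Consider the average training margin
$$N_t=\frac1t\sum_{s\le t}S_sM_t(X_s)=\frac{4V_t(0)}t\ge\frac{2\|M_t\|^2}t.$$
Put $y_t=S_tz_t$ and $\chi(y)=y\sigma(-y)$. Eq. (11) with $u=0$ reads
$$tN_t-(t-1)N_{t-1}=y_t+2\chi(y_t)+O(k_t).\tag{19}$$
The difference $E_ty_{t+1}-N_t$ is the inner product of $M_t$ with $E\,S\phi_X-t^{-1}\sum_{s\le t}S_s\phi_s$. Its mean absolute value is therefore at most $\kappa\sqrt{EN_t}$. Since $\chi\le1$, we get $E_tN_{t+1}\le N_t+b_t$ with $b_t\ge0$ and $Eb_t\le C(1+\sqrt{EN_t})/t$. Hence $EN_t=O(\log^2t)$. Applying (F1) to $N_t/t^\epsilon$ for each $\epsilon>0$ gives $N_t\le t^{o(1)}$, and so the first bound in (i).

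By Appendix A, $1/\omega_s\le C(1+|y_s|)\le t^{1/2+o(1)}$ for $s\le t$. Therefore
$$\frac1t\sum_{s\le t}M_t(X_s)^2\le t^{1/2+o(1)}\,\frac{\langle M_t,A_tM_t\rangle}t\le t^{1/2+o(1)}.$$
By (F3) in the Hilbert–Schmidt norm, $t^{-1}\sum_{s\le t}\phi_s\otimes\phi_s$ is within $t^{-1/2+o(1)}$ of $\Lambda$. The second bound follows.

Next, $2\chi(y)\le2-\max(-y,0)$. Summing (19) and using $N_t\ge0$ gives $\sum_{s\le t}|y_s|\le3\sum_{s\le t}y_s+Ct$. Thus $E\sum_{s\le t}1/\omega_s=O(t\log^2t)$. We also have
$$\sum_{s\le t}\omega_sk_s\le C\sum_{s\le t}\log(1+\omega_sk_s)=C\log\det A_t\le C\,\Gamma_t,$$
and concavity gives $E\Gamma_t\le\sum_j\log(1+t\nu_j)=O(t^\alpha)$. By $k_s\le\kappa\sqrt{k_s}$ and Cauchy–Schwarz,
$$E\sum_{s\le t}k_s=O(t^{(1+\alpha)/2}\log t).$$
The sum increases with $t$, so Markov's inequality and Borel–Cantelli along powers of two give the third bound. The same argument gives $\Gamma_t\le t^{\alpha+o(1)}$. It also gives $E_tk_{t+1}=O(t^{-c})$, since $K_t(x,x)$ decreases in $t$.

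For (ii), let $\eta=(1-\alpha)/4$. By (i), the functions in question eventually lie in the ellipsoid $\|u\|^2+\sqrt t\,\|u\|_2^2\le t^{1+\eta}$. Both $\ell$ and the identity are $1$-Lipschitz. Symmetrization and contraction [9] bound the expected largest deviation over the ellipsoid by
$$4t^{\eta/2}\Big(\sum_j\frac{\nu_j}{1+\sqrt t\,\nu_j}\Big)^{1/2}\le Ct^{\eta/2-(1-\alpha)/4}=Ct^{-\eta/2}.$$
Subtract the constant $\ell(0)$ from $\ell$, and apply (F4) with $b=\kappa t^{(1+\eta)/2}$, $v=t^{1/2+\eta}$ and $x=2\log t$. □

By (i) and (F2), martingale differences with conditional variances $O(1+\|M_{t-1}\|_2^2)$ have partial sums $O(t^{1-c})$. We use this below without further comment.

## C Proof of Theorem 1

Let $R_t=R(M_t)$, $\ \bar R_t=t^{-1}\sum_{0\le s<t}R_s$, and $\nabla_t=\nabla R(M_t)$. By (10), $G_t/t=\bar R_t+O(t^{-c})$. Suppose Lemma 2(ii) covers $M_t+h$. Then convexity, (4) and (6) give
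$$R_t+\langle\nabla_t,h\rangle\le R(M_t+h)\le\bar R_t+\frac{\langle h,A_th\rangle}{2t}+O(t^{-c}).\tag{20}$$
As in [12], the slack in the bound controls the gradient. With $L=1+\kappa^2/4$ we have $\|A_t\|\le Lt$. Taking $h=\nabla_t/L$ gives, for all $t\ge1$ and some random $C_1>0$,
$$\|\nabla_t\|^2/(2L)\le\bar R_t-R_t+C_1t^{-c}.$$
Put $F_t=\bar R_t+(C_1/c)t^{-c}$ and $d_t=(t+1)(F_t-F_{t+1})$. We have $(t+1)(\bar R_t-\bar R_{t+1})=\bar R_t-R_t$ and $(t+1)(t^{-c}-(t+1)^{-c})\ge ct^{-c}$. Therefore
$$d_t\ge\|\nabla_t\|^2/(2L),\qquad R_t\le F_t\le R_t+d_t+O(t^{-c}).$$
In particular, $F_t$ is nonincreasing.

A small gradient does not suffice, since $M_t$ may be large. The margin supplies what is missing. In (19), $E_t\chi(y_{t+1})=-\langle\nabla_t,M_t\rangle$, and $E_ty_{t+1}=N_t+O(t^{-c})$ by Lemma 2(ii). So $(t+1)(N_{t+1}-N_t)+2\langle\nabla_t,M_t\rangle$ has partial sums $O(t^{1-c})$. Summation by parts gives
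$$0\le N_T=-2\sum_{t<T}\frac{\langle\nabla_t,M_t\rangle}{t+1}+O(1).\tag{21}$$

**Part (a).** Fix $u$ and let $w_t=F_t-R(u)$. We may assume $w_T>1/\log T$, so that $w_t\ge w_T>0$ for $t\le T$. By convexity,
$$w_t\le\langle\nabla_t,M_t\rangle+\|u\|\sqrt{2Ld_t}+d_t+O(t^{-c}).$$
The second term is at most $w_t/2+L\|u\|^2d_t/w_t$. Divide by $t+1$ and sum over $1\le t<T$. Using (21) and $(w_t-w_{t+1})/w_t\le\log(w_t/w_{t+1})$, we obtain
$$\frac{w_T}2\sum_{t=2}^T\frac1t\le O(1)+L\|u\|^2\log(F_1\log T).$$
The constants do not depend on $u$ or $T$, and $R_T-R(u)\le w_T$. This proves (13).

**Part (b).** For $a\ge1$ we have $\chi(y)\le a\ell(y)+ae^{-a}$, by considering $y\le a$ and $y>a$ separately. Suppose $\sum R_t/t<\infty$, and take $a=2\log\log t$. Eq. (21) and Kronecker's lemma give $N_T=o(\log\log T)$. By Jensen's inequality and Lemma 2(ii),
$$R_T\ge\ell(N_T+o(1))\ge(\log T)^{-o(1)}.$$
This contradicts the convergence of the series. □

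## D Proof of Theorem 2: upper bound

Write $e_t=M_t-f$, $\ \mathcal E_t=R_t-R(f)$, $\ \bar{\mathcal E}_t=\bar R_t-R(f)$, and $V_t=V_t(f)$. Define
$$\Omega=E\,\omega(f(X))\,\phi_X\otimes\phi_X,\qquad J=E\,\sigma'(f(X))\,\phi_X\otimes\phi_X,\qquad\bar A_t=I+t\Omega.$$
Then $\gamma\Omega\preceq J\preceq\Omega$. We use the norm $\|u\|_{(t)}^2=\langle u,\bar A_tu\rangle$ and its dual $|r|_t^2=\langle r,\bar A_t^{-1}r\rangle$. Since $\omega(f)\ge\omega(B)$, Eq. (14) gives
$$\|u\|_2\le Ct^{-1/2}\|u\|_{(t)},\qquad\|u\|_\infty\le Ct^{(\theta-1)/2}\|u\|_{(t)},\qquad|\phi_x|_t\le Ct^{(\theta-1)/2}.\tag{22}$$
Averaging the square of the last bound gives $\sum_jt\nu_j/(1+t\nu_j)\le Ct^\theta$. So $\nu_j=O(j^{-1/\theta})$, and (12) holds for every $\alpha\in(\theta,1)$. We will have $\theta_0<\frac12$, and we use Lemma 2 with $\alpha=\frac12$.

**A first polynomial rate.** Let $D(z,a)=\psi(z)-\psi(a)-\psi'(a)(z-a)$, so that $\mathcal E_t=E_XD(M_t,f)$. For $|a|\le B$ and all $z$, with constants depending only on $B$,
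$$\omega(z)(z-a)^2\le C\min\{|z-a|,(z-a)^2\}\le C'D(z,a)\le C'(z-a)^2/8.\tag{23}$$
By (11), the main term of $V_{t+1}-V_t$ has conditional mean
$$\Delta_t=E_X\big[\tfrac12\omega(M_t)e_t^2-(\sigma(M_t)-\sigma(f))e_t\big].\tag{24}$$
Thus $\Delta_t\le b\,\mathcal E_t$ for some $b=b(B)\ge1$, and $V_t/t\le b\,\bar{\mathcal E}_t+O(t^{-c})$.

Take $h=ae_t$ in (20), with $a=1/(2b)$. Since $\langle\nabla_t,e_t\rangle\ge\mathcal E_t$,
$$(1+a)\,\mathcal E_t\le(1+a/2)\,\bar{\mathcal E}_t+O(t^{-c}).$$
It follows that $\bar{\mathcal E}_{t+1}\le\big(1-\frac a{3(t+1)}\big)\bar{\mathcal E}_t+O(t^{-1-c})$. Hence $\bar{\mathcal E}_t$ and $\mathcal E_t$ are $O(t^{-8c_0})$, where $8c_0=\min(c,a/4)$. The number $c_0$ depends only on $B$. We set $\theta_0=c_0/4$.

**Uniform convergence.** By (23), $\|e_t\|_2^2\le C(1+\|e_t\|_\infty)\mathcal E_t$. Inserting this and $\|e_t\|=O(t)$ into (14) gives
$$\|e_t\|_\infty(1+\|e_t\|_\infty)^{-1/2}=O(t^{\theta-2c_0}).$$
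So $\|e_t\|_\infty=O(t^{\theta-2c_0})$. In particular, $\mathcal E_t$ and $\|e_t\|_2^2$ are eventually within constant factors of each other. Now write
$$A_t-\bar A_t=\sum_{s\le t}\big(\omega_s-\omega(f(X_s))\big)\phi_s\otimes\phi_s+\sum_{s\le t}\big(\omega(f(X_s))\phi_s\otimes\phi_s-\Omega\big),$$
and multiply on both sides by $\bar A_t^{-1/2}$. By (9) and (22), the first sum then has norm at most
$$Ct^{\theta-1}\sum_{s\le t}(k_s+\|e_{s-1}\|_\infty)=O(t^{2\theta-2c_0}).$$
By (F3), the second has norm at most $t^{\theta-1/2+o(1)}$. So almost surely, for all large $t$,
$$\|e_t\|_\infty\le t^{-c_0},\qquad\big\|\bar A_t^{-1/2}(A_t-\bar A_t)\bar A_t^{-1/2}\big\|\le t^{-c_0}.\tag{25}$$
When $t^{-c_0}\le\frac12$, Eqs. (22) and (25) give $\sup_xK_t(x,x)\le Ct^{\theta-1}$.

**The exponent.** By (24) and (25),
$$\Delta_t=\langle e_t,(\tfrac12\Omega-J)e_t\rangle+o(\langle e_t,\Omega e_t\rangle)\le\big(\max(1-2\gamma,0)+o(1)\big)V_t/t.$$
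Let $\rho>\max(1-2\gamma,\theta)$. For large $t$, the variable $Y_t=V_t/t^\rho$ satisfies $E_tY_{t+1}\le Y_t+Ct^{\theta-1-\rho}$. By (F1) it is bounded. Since $\mathcal E_t\le CV_t/t$, this proves (16). □

## E Proof of Theorem 2: lower bound

Assume $\beta=\frac12-\gamma>\theta/2$. In the spirit of [14], we use the label noise to exclude exceptional trajectories. We show that two runs which separate early remain too far apart for both to be accurate. In this appendix the constants $C$ are deterministic.

Let $q(x)=\omega(f(x))-\sigma'(f(x))$ and $Q=\Omega-J=E\,q(X)\phi_X\otimes\phi_X$. Define
$$\Phi(s,s)=I,\qquad\Phi(t+1,s)=(I+Q\bar A_t^{-1})\Phi(t,s),\qquad P_t=tQ^{1/2}\bar A_t^{-1}Q^{1/2}.$$
The operators $P_t$ are compact, positive and increasing in $t$. Moreover,
$$\|P_t\|=\sup_{u\ne0}\frac{t\langle u,Qu\rangle}{\|u\|_{(t)}^2}\ \uparrow\ 1-\gamma.$$

**Lemma 3** *(i) For $t\ge s\ge1$, we have $|\Phi(t,s)r|_t\le C(t/s)^\beta|r|_s$.*

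*(ii) Let $m<T$ and $p=\|P_m\|$. There is $h\in H$ with $\|h\|_{(T)}\le1$ and $|\langle h,\bar A_Tu\rangle|\le\sqrt T\|u\|_2$ for all $u$, such that $h_s=\Phi(T,s)^*h$ satisfies*
$$\langle h_s,Qh_s\rangle\ge p^2(T/m)^{2p}/T\qquad(1\le s\le m).$$

**Proof:** If $r=\bar A_tu$, then $(I+Q\bar A_t^{-1})r=\bar A_{t+1}u-Ju$. Since $J\bar A_{t+1}^{-1}J\preceq J/t$,
$$|\bar A_{t+1}u-Ju|_{t+1}^2\le|r|_t^2+\langle u,(\Omega-2J+J/t)u\rangle\le(1+2\beta/t+t^{-2})|r|_t^2.$$
Multiplying these factors proves (i).

For (ii), let $w_m$ be a top unit eigenvector of $P_m$, and put $w_{t+1}=(I+P_t/t)w_t$. This step reweights the spectral measure of $P_t$ by an increasing function, so it cannot decrease the Rayleigh quotient. As $P_{t+1}\succeq P_t$, induction gives $\langle w_t,P_tw_t\rangle\ge p\|w_t\|^2$. Therefore
$$\|w_T\|\ge\prod_{t=m}^{T-1}(1+p/t)\ge(T/m)^p.$$
Take $h=\sqrt T\bar A_T^{-1}Q^{1/2}w_T/\|w_T\|$. The first two properties follow from $\|P_T\|\le1$ and $q\le1$. Since $\Phi(T,m)Q^{1/2}w_m=Q^{1/2}w_T$,
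$$\|Q^{1/2}h_m\|\ge\langle h,Q^{1/2}w_T\rangle\ge p\|w_T\|/\sqrt T.$$
Finally, $Q^{1/2}h_s=(I+P_s/s)Q^{1/2}h_{s+1}$, so this norm can only grow as $s$ decreases. □

**Two runs.** Fix $0<\epsilon<\frac12$, let $T$ be large, and put $n=\lceil T^\epsilon\rceil$. Consider a second run, marked by primes. It has the same examples and the same first $n$ labels, and its later labels are drawn afresh given the examples. Put $\delta_t=M_t-M_t'$ and $\zeta_t=(S_t-S_t')/2$. Let $I_t$ indicate that (25) holds for both runs at all times from $n$ to $t$. By (5),
$$A_t\delta_t=\sum_{n<s\le t}\big[\zeta_s+(\omega_s'-\omega_s)M_t'(X_s)\big]\phi_s.$$
The function $\omega$ has two bounded derivatives, and $-z\,d\omega/dz=\omega(z)-\sigma'(z)$. When $I_t=1$, Eqs. (9) and (25) therefore give
$$(\omega_s'-\omega_s)M_t'(X_s)=q(X_s)\delta_{s-1}(X_s)+O\big(s^{-c_0}|\delta_{s-1}(X_s)|+s^{\theta-1}\big).\tag{26}$$
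Define
$$r_t=\sum_{n<s\le t}\big[\zeta_s+q(X_s)\delta_{s-1}(X_s)\big]\phi_s,\qquad r_t^0=\sum_{n<s\le t}\zeta_s\Phi(t,s)\phi_s,$$
$$\eta_t=I_t(\bar A_t\delta_t-r_t),\qquad m_{t+1}=I_t\big(q(X_{t+1})\delta_t(X_{t+1})\phi_{t+1}-Q\delta_t\big).$$
The $m_t$ are martingale differences for the joint history. When $I_t=1$,
$$r_{t+1}=(I+Q\bar A_t^{-1})r_t+\zeta_{t+1}\phi_{t+1}+Q\bar A_t^{-1}\eta_t+m_{t+1}.$$
Iterating from $r_n=0$ gives, on the same event,
$$\bar A_t\delta_t-r_t^0=\eta_t+\sum_{s=n}^{t-1}\Phi(t,s+1)\big(Q\bar A_s^{-1}\eta_s+m_{s+1}\big).\tag{27}$$

**The linear term dominates.** For a random vector $r$, write $[r]_t=(E|r|_t^2)^{1/2}$. Let
$$U=1+\max_{n\le t\le T}(t/n)^{-\beta}[I_t\bar A_t\delta_t]_t,$$
and note that $|\bar A_t\delta_t|_t=\|\delta_t\|_{(t)}$. By (22), (25) and (26),
$$[\eta_t]_t\le U(t/n)^\beta\Big(t^{-c_0}+Ct^{(\theta-1)/2}\sum_{s\le t}\big(s^{(\theta-1)/2-c_0}+s^{\theta-1}\big)\Big)\le CU(t/n)^\beta t^{\theta-c_0}.$$
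We have $|Q\bar A_s^{-1}\eta|_{s+1}\le|\eta|_s/s$. By Lemma 3(i), the terms of (27) involving $\eta$ contribute at most $CU(t/n)^\beta n^{\theta-c_0}$.

By (22), $[m_{s+1}]_{s+1}\le CU(s/n)^\beta s^{\theta-1}$. The martingale terms are orthogonal, so they contribute at most $CU(t/n)^\beta n^{\theta-1/2}$. Orthogonality and $\theta<2\beta$ also give
$$[r_t^0]_t^2\le C\sum_{s>n}(t/s)^{2\beta}s^{\theta-1}\le Cn^\theta(t/n)^{2\beta}.$$
Thus $U\le Cn^{\theta/2}+Cn^{\theta-c_0}U$, and so $U\le Cn^{\theta/2}$ for large $T$. Substituting back,
$$\big[I_T(\bar A_T\delta_T-r_T^0)\big]_T\le Cn^{-c_0/2}(T/n)^\beta.\tag{28}$$

**The linear term is rarely small.** Take $h$ from Lemma 3(ii) with $m=2n$, and let
$$Y=\langle h,r_T^0\rangle=\sum_{n<s\le T}\zeta_sh_s(X_s).$$
The summands are independent and centered. By (22) and the dual of Lemma 3(i), they are bounded by $Cn^{(\theta-1)/2}(T/n)^\beta$. We have $E[\zeta_s^2\mid X_s]=2\sigma'(f(X_s))$, $\ J\succeq\gamma Q$, and $p\to1-\gamma$. Hence
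$$\operatorname{Var}Y\ge2\gamma\sum_{n<s\le2n}\langle h_s,Qh_s\rangle\ge\gamma p^2\Big(\frac T{2n}\Big)^{2p-1}=(T/n)^{2\beta}T^{-o(1)}.$$
Let $a=n^{-c_0/4}(T/n)^\beta$. The Berry–Esseen theorem gives $P(|Y|\le2a)\le n^{-c_0/4}T^{o(1)}$. Combining this with (28) and Chebyshev's inequality,
$$P\big(I_T=1,\ |\langle h,\bar A_T\delta_T\rangle|\le a\big)\le n^{-c_0/4}T^{o(1)}.\tag{29}$$

Let $\mathcal B_T$ be the event that the first run satisfies (25) from time $n$ to $T$ and has $\|e_T\|_2\le T^{-\gamma}/n$. Define $\mathcal B_T'$ likewise. On their intersection, $I_T=1$ and $|\langle h,\bar A_T\delta_T\rangle|\le2T^\beta/n\le a$. Given the examples and the first $n$ labels, the runs are independent and identically distributed. By Jensen's inequality and (29),
$$P(\mathcal B_T)^2\le P(\mathcal B_T\cap\mathcal B_T')\le T^{-\epsilon c_0/4+o(1)}.$$
So $P(\mathcal B_T)$ is summable along powers of two. Eq. (25) holds eventually, and $\epsilon$ is arbitrary. Hence almost surely $\mathcal E_T\ge T^{-2\gamma-o(1)}$ along powers of two.

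**Intermediate times.** Put $u_t=A_t^{-1}\nabla_t$. Since $|\langle\nabla_t,u\rangle|\le\|e_t\|_2\|u\|_2$, Eqs. (22) and (25) give, for large $t$,
$$\langle\nabla_t,u_t\rangle\le C\mathcal E_t/t,\qquad\|u_t\|_2^2\le C\mathcal E_t/t^2\le t^{-2-2\gamma+o(1)}.$$
By convexity and (18),
$$\mathcal E_{t+1}-\mathcal E_t\ge u_t(X_{t+1})\big(\tfrac12S_{t+1}-\omega_{t+1}M_{t+1}(X_{t+1})\big).$$
By Appendix A, the last factor is at most one in absolute value and equals $\frac12S_{t+1}-\psi'(z_{t+1})+O(k_{t+1})$. The right side thus has conditional mean at least $-C\mathcal E_t/t-t^{\theta-2-\gamma+o(1)}$, and conditional variance at most $t^{-2-2\gamma+o(1)}$.

Multiply by $(t+1)^b$, with a fixed $b>C+2$, and sum. By (F2), for $T\le t\le2T$,
$$t^b\mathcal E_t\ge T^b\mathcal E_T-T^{b-1/2-\gamma+o(1)}.$$
When $T$ is a power of two the last term is negligible, because $\gamma<\frac12$. Together with (16), this proves (17). □

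## F Proof of Corollary 1

Let $L_T=\sum_{t\le T}\ell(S_tf(X_t))$. The likelihood ratio $Z_Te^{L_T}$ is a nonnegative martingale, so it is almost surely bounded. By Appendices B and D, $\Gamma_T\le T^{\theta+o(1)}$. Eq. (8) with $u=f$ now gives
$$L_T-O(1)\le-\log Z_T\le-\log\sup_\xi Z_T(\xi)\le L_T+T^{\theta+o(1)},$$
which is the first claim. By (7), (10) and $k_t=O(t^{\theta-1})$,
$$-\log Z_T(\xi^{\rm seq})=\sum_{t\le T}\ell(S_tz_t)+O(T^{\theta+o(1)}).$$
The sum equals $L_T+\sum_{t<T}\mathcal E_t$ plus a martingale with conditional variances at most $\|e_{t-1}\|_2^2$. By (F2), the martingale has size at most $T^{1/2-\gamma+o(1)}$. By (17), $\sum_{t<T}\mathcal E_t=T^{1-2\gamma+o(1)}$, which dominates both error terms. □
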